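# The Price of Combining Prediction and Consistency in Latent Models for Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent models for control are usually trained to predict the next observation and to agree with the encoding of that observation. Suppose that $d$ latent states suffice for exact prediction. Then they also suffice for exact consistency. We ask how many states are needed for both at once. We first find a sharp threshold. Prediction loss $\epsilon_{\rm p}$ and consistency loss $\epsilon_{\rm c}$ can always be reached with $2d$ states if $e^{-\epsilon_{\rm p}}+e^{-\epsilon_{\rm c}}\le 1$, and require $e^{\Theta(d)}$ states in the worst case otherwise. We then show that making both losses at most $\epsilon$ takes $(\Theta(1)/\epsilon)^{(d-1)/4}$ states, with universal constants. The upper bound rests on a compression theorem for $d$ arbitrary distributions, whose exponent is half the one given by channel quantization. Finally, we examine the two surrogates used in practice. The variational bound at least doubles the exponent, and with the Jensen bound no latent space of any size crosses the threshold in the worst case.

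## 1 Introduction

Controlling a system from images is easier when the images can be replaced by a small latent state. Learning controllable embedding (LCE) methods, such as E2C (Watter et al., 2015), PCC (Levine et al., 2020), Dreamer (Hafner et al., 2020) and CARL (Cui et al., 2020), learn an encoder, latent dynamics and a decoder for this purpose.

PCC and CARL derive their losses from bounds on control performance, and two terms are central to both. The **prediction** term compares the decoded output of the latent dynamics with the next observation. The **consistency** term compares the same output with the encoding of the next observation. The two terms are added with tuned weights. This leaves open whether a system with a small exact model also has a small model that does well on both terms. To our knowledge, this question has not been studied.

Gelada et al. (2019) and Ni et al. (2024) study consistency and its relation to observation prediction. In the conditions of Ni et al., the next observation is predicted from the current latent state and action, so it need not pass through the next latent state. Misra et al. (2020) distinguish observations with the same future from observations with the same past. That distinction is the qualitative source of the conflict we quantify.

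Our question leads to compressing a sample from one of $d$ distributions without knowing which one. This is the setting of approximate sufficiency (Le Cam, 1964) and of blind compression, where Anshu et al. (2019) show that even two distributions require a number of bits logarithmic in the inverse error. For Kullback–Leibler (KL) error, the best published bound we know comes from channel quantization. Kartowsky and Tal (2017) obtain average error $O(d^3M^{-2/(d-1)})$ with $M$ codes. Their exponent is optimal for the loss of mutual information (Tal, 2017).

In this paper, we determine the cost of combining the two terms. We locate the exact boundary between linear and exponential latent size, and we give the size at accuracy $\epsilon$ up to a universal constant factor in $\epsilon$. For the latter, we improve the KL compression error to $O(M^{-4/(d-1)})$, for every one of the $d$ distributions and with no dependence on $d$ in the constant. We then show what is lost by the surrogates that PCC and CARL optimize.

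## 2 Problem Formulation

Consider a Markov decision process (MDP) with a standard Borel observation space $\mathcal X$, actions $\mathcal A$ and transition kernel $P$. A *model* consists of an encoder $E:\mathcal X\to\mathbb P(\mathcal Z)$, latent dynamics $F:\mathcal Z\times\mathcal A\to\mathbb P(\mathcal Z)$ and a decoder $D:\mathcal Z\to\mathbb P(\mathcal X)$. Its *size* is $|\mathcal Z|$. Kernels are composed from right to left, and logarithms are natural. The letter $C$ denotes a universal constant that may change from line to line.

The prediction and consistency losses are

$$
\ell_{\rm p}(x,a)=D_{\rm KL}\big(P(\cdot|x,a)\,\|\,(D\circ F\circ E)(\cdot|x,a)\big),
$$

$$
\ell_{\rm c}(x,a)=D_{\rm KL}\big((E\circ P)(\cdot|x,a)\,\|\,(F\circ E)(\cdot|x,a)\big).
$$

These are the squares of terms (III) and (IV) in Theorem 1 of Cui et al. (2020), for a fixed action.

We call an MDP *$d$-predictable* if some model $(E_0,F_0,D_0)$ of size $d$ has $\ell_{\rm p}\equiv0$. Writing $Q_i=D_0(\cdot|i)$, this means

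$$
P(\cdot|x,a)=\sum_{i=1}^d (F_0\circ E_0)(i|x,a)\,Q_i. \tag{1}
$$

Replacing $F_0$ by $E_0\circ D_0\circ F_0$ gives $\ell_{\rm c}\equiv0$, as in the stochastic factorization trick (Barreto et al., 2014). Each loss can therefore be made zero separately, with the same $d$ states and the same encoder.

Let $N(d,\epsilon_{\rm p},\epsilon_{\rm c})$ be the least $N$ such that every $d$-predictable MDP has a model of size at most $N$ with $\ell_{\rm p}\le\epsilon_{\rm p}$ and $\ell_{\rm c}\le\epsilon_{\rm c}$ at all $(x,a)$.

Our lower bounds are stronger than this definition requires. They hold for the averages $\bar\ell_{\rm p},\bar\ell_{\rm c}$ over the stationary distribution. The hard MDPs ignore the action, so the bounds also hold for the on-policy losses of every latent policy. For continuous $\mathcal Z$, they hold with $\log|\mathcal Z|$ replaced by the channel capacity of the encoder.

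Our constructions retain the state drawn by $E_0$, so any latent reward of the given model carries over with the same error. They do not control the reconstruction and curvature terms of CARL.

## 3 A Compression Perspective on the Two Losses

Pinsker's inequality and data processing give

$$
D_{\rm TV}\big(P(\cdot|x,a),\,(D\circ E\circ P)(\cdot|x,a)\big)\le\sqrt{\ell_{\rm p}/2}+\sqrt{\ell_{\rm c}/2}\le\sqrt{\ell_{\rm p}+\ell_{\rm c}}. \tag{2}
$$

So when both losses are small, encoding and then decoding must nearly preserve each next-observation law. The encoder sees only the next observation and does not know which law produced it. It must therefore keep information about the past, even if that information has no effect on the future.

The following theorem, proved in Appendix A, says exactly when this cost appears.

**Theorem 1 (threshold).** *Fix $\epsilon_{\rm p},\epsilon_{\rm c}>0$.*

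*(a) If $e^{-\epsilon_{\rm p}}+e^{-\epsilon_{\rm c}}\le1$, then $N(d,\epsilon_{\rm p},\epsilon_{\rm c})\le2d$.*

*(b) If $e^{-\epsilon_{\rm p}}+e^{-\epsilon_{\rm c}}>1$, then $\log N(d,\epsilon_{\rm p},\epsilon_{\rm c})=\Theta(d)$ as $d\to\infty$, with constants depending on $\epsilon_{\rm p},\epsilon_{\rm c}$.*

The model in (a) tosses a coin at each transition to decide which loss to serve. In the hard MDP for (b), an observation consists of a state and a screen of noise, and the state sets one pixel of the next screen. Either loss alone needs only $\log_2 d$ bits. To beat the coin toss, the encoder must keep a constant fraction of the information on the screen.

It follows that adding the two losses can force a large inconsistency, although an exactly consistent model of size $d$ exists.

**Corollary 2.** *Fix $\lambda_{\rm p},\lambda_{\rm c}>0$ and sizes $N_d\ge2d$ with $\log N_d=o(d)$. There are $d$-predictable MDPs with the following property. If models of size $N_d$ minimize $\lambda_{\rm p}\bar\ell_{\rm p}+\lambda_{\rm c}\bar\ell_{\rm c}$ to within $o(1)$, then*

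$$
\mathbb E_x\,D_{\rm TV}\big((E\circ P)(\cdot|x,a),\,(F\circ E)(\cdot|x,a)\big)\ge\frac{\lambda_{\rm p}}{\lambda_{\rm p}+\lambda_{\rm c}}-o(1).
$$

The next theorem, proved in Appendix C, gives the joint dependence on $d$ and the accuracy.

**Theorem 3 (rate).** *For all $d\ge2$ and $0<\epsilon\le1$,*

$$
\Big(\frac1{4000\,\epsilon}\Big)^{(d-1)/4}\le N(d,\epsilon,\epsilon)\le N(d,\epsilon,0)\le\Big(\frac C\epsilon\Big)^{(d-1)/4}.
$$

Thus the size never depends on the observation space, and exact consistency costs only a constant factor in $\epsilon$. The upper bound follows from a statement that involves no dynamics.

**Theorem 4 (compression).** *Let $Q_1,\dots,Q_d$ be distributions on $\mathcal X$, with $d\ge2$, and let $0<\epsilon\le1$. There are $M\le(C/\epsilon)^{(d-1)/4}$ and kernels $G:\mathcal X\to\mathbb P([M])$, $H:[M]\to\mathbb P(\mathcal X)$ such that*

$$
D_{\rm KL}(Q_i\,\|\,H\circ G\circ Q_i)\le\epsilon\qquad\text{for every }i.
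$$

To see where the exponent comes from, note that there are $d-1$ likelihood ratios. Rounding them to $M$ values moves them by about $M^{-1/(d-1)}$, and the KL error is the square of this. However, the output law depends only on the *conditional mean* of the input's likelihood ratios given the output. Appendix B constructs kernels for which the errors cancel in this mean, leaving $M^{-2/(d-1)}$.

## 4 Surrogates of the Two Losses

PCC and CARL replace both losses by upper bounds that can be estimated from samples. We now show what each replacement costs. The proofs are in Appendix D.

### 4.1 The Variational Bound

Levine et al. (2020) bound the prediction loss variationally, using the encoder as the recognition model. With the best backward encoder, and after subtracting the entropy of $P$, their bound is

$$
\ell_{\rm V}(x,a)=D_{\rm KL}\big(P(dx'|x,a)\,E(dz'|x')\,\big\|\,(F\circ E)(dz'|x,a)\,D(dx'|z')\big).
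$$

Taking marginals shows that $\ell_{\rm V}\ge\max(\ell_{\rm p},\ell_{\rm c})$.

**Proposition 5.** *For every $d\ge2$ there is a $d$-predictable MDP on which $\bar\ell_{\rm V}\le\epsilon$ requires $|\mathcal Z|\ge(346\,\epsilon)^{-(d-1)/2}$.*

This is the exponent of Tal (2017), and it arises for the same reason: $\ell_{\rm V}$ charges for lost mutual information. Up to a factor $C^d$, the variational bound needs at least the square of the size in Theorem 3.

### 4.2 The Jensen Bound

Both papers replace the consistency loss by

$$
\ell_{\rm J}(x,a)=\mathbb E_{x'\sim P(\cdot|x,a)}\,D_{\rm KL}\big(E(\cdot|x')\,\|\,(F\circ E)(\cdot|x,a)\big).
$$

**Proposition 6.** *Let $\epsilon_{\rm p},\epsilon_{\rm c}>0$ satisfy $e^{-\epsilon_{\rm p}}+e^{-\epsilon_{\rm c}}>1$. For all large $d$ there is a finite $d$-predictable MDP on which no model, with any latent space, has $\bar\ell_{\rm p}\le\epsilon_{\rm p}$ and $\bar\ell_{\rm J}\le\epsilon_{\rm c}$.*

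The Jensen bound penalizes the very information that Theorem 1(b) requires the encoder to keep.

## 5 Conclusions

We showed that prediction and consistency, each attainable with $d$ latent states, can together require exponentially many, and we determined the threshold and the rate. The cost comes from using one predicted latent state for both purposes. By (1), it disappears if the decoder and the consistency loss are given separate transition heads.

Our bounds are worst-case statements about the existence of models. Future directions include **1)** the sample complexity of learning such models, **2)** instance-dependent rates, and **3)** whether the Gaussian encoders used in practice can attain Theorem 3.

## Broader Impact

This work is theoretical. It shows that a large training loss in an LCE model can come from the form of the objective, even when the system has a small exact model. This may help in diagnosing latent controllers.

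## Appendix A: The Threshold

Write $\mathrm{kl}(p\|r)$ for the KL divergence between Bernoulli laws.

**The screen MDP.** Fix integers $n\ge1$ and $\kappa\ge2$. An observation is $x=(s,w)$, with state $s=(j,v)\in[n]\times[\kappa]$ and screen $w\in[\kappa]^n$. Under every action, the next state is uniform. Independently, the next screen is uniform subject to $w'_j=v$. This MDP is $d$-predictable for every $d\ge n\kappa$, and its stationary distribution is uniform.

Fix a model and an action. Let $X$ be uniform, and draw $X'\sim P(\cdot|X,a)$, $Z'\sim E(\cdot|X')$ and $\hat X\sim D(\cdot|Z')$. For $x$ with state $(j,v)$, let $\Omega_x$ be the set of observations whose $j$-th pixel is $v$. Put

$$
p=\Pr[\hat X\in\Omega_X],\qquad \rho=\mathbb E\,(D\circ F\circ E)(\Omega_X|X,a).
$$

**Lemma 7.** *We have*

$$
\bar\ell_{\rm p}\ge-\log\rho,\qquad \bar\ell_{\rm c}\ge\mathrm{kl}(p\|\rho),\qquad \log|\mathcal Z|\ge I(X';Z')\ge n\,(p-2/\kappa).
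$$

*Proof.* Since $P(\Omega_x|x,a)=1$, the first bound follows from data processing and convexity. For the second, apply $D$ to both arguments of $\ell_{\rm c}$, test membership in $\Omega_x$, and use joint convexity.

The third is the usual random access code argument (Ambainis et al., 2002). Let $W',\hat W$ be the screens of $X',\hat X$, and let $(J,V)$ be the state of $X$. Then $X'$ is uniform and independent of $J$, and $V=W'_J$. Hence $p$ is the average of $p_j=\Pr[\hat W_j=W'_j]$. The pixels of $W'$ are independent, so

$$
I(X';Z')\ge\sum_j I(W'_j;\hat W_j)\ge\sum_j\mathrm{kl}(p_j\|1/\kappa).
$$

Finally, the variational formula for KL gives $\mathrm{kl}(p\|r)\ge p-\log(1+(e-1)r)\ge p-2r$. ∎

*Proof of Theorem 1.* Let $\alpha=e^{-\epsilon_{\rm p}}$.

(a) Take two copies of $[d]$. The encoder is $E_0$, with values in the first copy. The decoder is $D_0$ on both copies. From either copy of $s$, the dynamics do the following:

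- with probability $\alpha$, draw from $F_0(\cdot|s,a)$ into the second copy;
- otherwise, draw from $(E_0\circ D_0\circ F_0)(\cdot|s,a)$ into the first copy.

By (1), $D\circ F\circ E\ge\alpha P$ and $F\circ E\ge(1-\alpha)\,E\circ P$ as measures. Thus $\ell_{\rm p}\le-\log\alpha=\epsilon_{\rm p}$ and $\ell_{\rm c}\le-\log(1-\alpha)\le\epsilon_{\rm c}$.

(b) The upper bound follows from Theorem 3. For the lower bound, the hypothesis says that $\mathrm{kl}(0\|\alpha)>\epsilon_{\rm c}$. Choose $p_0\in(0,\alpha)$ with $\mathrm{kl}(p_0\|\alpha)>\epsilon_{\rm c}$, and take $\kappa=\lceil4/p_0\rceil$ and $n=\lfloor d/\kappa\rfloor$.

Suppose $\bar\ell_{\rm p}\le\epsilon_{\rm p}$ and $\bar\ell_{\rm c}\le\epsilon_{\rm c}$. Lemma 7 gives $\rho\ge\alpha$. If $p\le p_0$, then $\bar\ell_{\rm c}\ge\mathrm{kl}(p_0\|\alpha)>\epsilon_{\rm c}$, a contradiction. So $p>p_0$, and

$$
\log|\mathcal Z|\ge I(X';Z')\ge np_0/2. \tag{3}
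$$

∎

*Proof of Corollary 2.* Take $\kappa=\lceil\sqrt{d/\log N_d}\rceil$ and $n=\lfloor d/\kappa\rfloor$. Lemma 7 gives $p\to0$. Let

$$
\chi(r)=-\lambda_{\rm p}\log r-\lambda_{\rm c}\log(1-r),
$$

whose unique minimizer is $\alpha=\lambda_{\rm p}/(\lambda_{\rm p}+\lambda_{\rm c})$. The model of Theorem 1(a) with this $\alpha$ has weighted loss at most $\chi(\alpha)$. By Lemma 7 and lower semicontinuity of $\mathrm{kl}$, every limit point $r$ of $\rho$ has $\chi(r)\le\chi(\alpha)$. So $\rho\to\alpha$. By data processing, the average total variation distance is at least $\rho-p$. ∎

## Appendix B: Barycentric Approximation with Few Atoms

Fix a box $B=\prod_{i=1}^k[0,h_i]$ with $h_i>0$, and put

$$
h=\max_ih_i,\qquad \Phi(\theta)=\prod_{i=1}^k\big(1+\sqrt{h_i/\theta}\big).
$$

If $j\ge0$ and $2^j\theta\le4h$, the factor of the longest side shows that $\Phi(2^j\theta)\le3\cdot2^{-j/2}\Phi(\theta)$. Hence

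$$
\sum_{j\ge0:\ 2^j\theta\le4h}\Phi(2^j\theta)\le11\,\Phi(\theta). \tag{4}
$$

All probability measures on $B$ in this appendix have finite support. Following Gozlan et al. (2017), define the barycentric cost

$$
\mathsf T(m|\nu)=\min\Big(\mathbb E\,\big\|U-\mathbb E[V|U]\big\|_\infty^2\Big)^{1/2},
$$

where the minimum is over couplings of $U\sim m$ and $V\sim\nu$. Let $\mathsf d(m,\nu)=\max\{\mathsf T(m|\nu),\mathsf T(\nu|m)\}$.

For a Markov chain $U_1,U_2,U_3$,

$$
U_1-\mathbb E[U_3|U_1]=\big(U_1-\mathbb E[U_2|U_1]\big)+\mathbb E\big[U_2-\mathbb E[U_3|U_2]\,\big|\,U_1\big]. \tag{5}
$$

So $\mathsf d$ satisfies the triangle inequality. Coupling mixtures component by component and applying Jensen's inequality also gives

$$
\mathsf d\big((1-p)\xi+pm,\ (1-p)\xi+p\nu\big)\le\sqrt p\;\mathsf d(m,\nu). \tag{6}
$$

Our goal is to approximate any $m$ to within $O(\delta)$ using $C^k\Phi(\delta)$ atoms. We begin with the entropy bound of Bronshtein (1976), in a form that tracks the dimension and the side lengths. The refinement step is that of Kolmogorov and Tikhomirov (1959).

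Let $\mathcal F$ be the set of functions on $B$ that have minimum $0$ and are suprema of affine functions with slopes $\|\gamma\|_1\le1$. Each $f\in\mathcal F$ takes values in $[0,h]$ and has such a supporting slope at every point.

**Lemma 8.** *For every $\theta>0$, the class $\mathcal F$ has a $\theta$-net in the supremum norm whose log-cardinality is at most $C^k\Phi(\theta)$.*

*Proof.* Change variables to $y_i=u_i/\sqrt{kh_i}$. The box becomes a box $B'$ of Euclidean diameter at most $\sqrt h$, and a slope $\gamma$ becomes $\gamma'_i=\sqrt{kh_i}\,\gamma_i$. Let

$$
\mathcal W=\{y+\gamma':\ y\in B',\ \|\gamma\|_1\le1\}.
$$

Points of $\mathcal W$ have coordinates $\sqrt{h_i/k}\;v_i$ with $\|v\|_1\le2k$. These vectors $v$ meet at most $(6k)^k/k!\le(6e)^k$ unit lattice cubes, because those cubes lie in the $\ell_1$-ball of radius $3k$. Cut side $i$ of each cube into $\lceil\sqrt{h_i}/r\rceil$ parts. This shows that $\mathcal W$ contains a Euclidean $r$-net with $n(r)\le(6e)^k\Phi(r^2)$ points.

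Consider the Moreau envelope

$$
M_f(w)=\min_{y\in B'}\Big\{f(y)+\tfrac12\|w-y\|_2^2\Big\}.
$$

Its gradient is $w$ minus the minimizer, and is $1$-Lipschitz on $\mathbb R^k$. If $\gamma'$ supports $f$ at $y$, the minimizer for $w=y+\gamma'$ is $y$. Therefore

$$
f(y)=\max_{w\in\mathcal W}\Big\{M_f(w)-\tfrac12\|w-y\|_2^2\Big\},
\qquad\text{so}\qquad
\sup_{B'}|f-g|\le\sup_{\mathcal W}|M_f-M_g|.
$$

Call a subclass *$r$-tight* if for any two members, $\Delta=M_f-M_g$ satisfies $|\Delta|\le3r^2$ and $\|\nabla\Delta\|_2\le3r$ on $\mathcal W$. The whole class is $r$-tight for $r\ge\sqrt h$.

Take a $2r$-tight class. At each point of the $r$-net, the values $M_f$ lie in an interval of length $12r^2$, and the gradients lie in a ball of radius $6r$. Split these into $12$ intervals of length $r^2$ and at most $25^k$ sets of diameter $r$. This divides the class into at most $(12\cdot25^k)^{n(r)}$ subclasses. Each is $r$-tight by Taylor's formula, since $\nabla\Delta$ is $2$-Lipschitz.

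Apply this step at the scales $r^2=4^j\theta/3<h$, $j\ge0$, from the largest to the smallest. The final classes have diameter at most $\theta$. By (4), the logarithm of their number is at most $C^k\Phi(\theta)$. ∎

For a continuous convex function $f$ on $B$, define

$$
Rf(u)=\sup\Big\{\phi(u)-\tfrac14\|\nabla\phi\|_1^2:\ \phi\text{ affine},\ \phi\le f\text{ on }B,\ \|\nabla\phi\|_1\le2h\Big\}.
$$

The map $f\mapsto Rf(u)$ is concave, as one sees by averaging minorants. It also commutes with adding constants. The next lemma is one direction of the duality of Gozlan et al. (2017). We include its short proof.

**Lemma 9.** *For all $m,\nu$, some continuous convex $f$ satisfies $\mathsf T(m|\nu)^2\le\int Rf\,dm-\int f\,d\nu$.*

*Proof.* If $\|e\|_\infty\le h$, then $\|e\|_\infty^2$ is the maximum of $\langle\gamma,e\rangle-\|\gamma\|_1^2/4$ over $\|\gamma\|_1\le2h$. By the minimax theorem, there are slopes $\gamma(u)$ in this ball such that $\mathsf T(m|\nu)^2$ is the optimal transport cost for

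$$
c(u,v)=\langle\gamma(u),u-v\rangle-\tfrac14\|\gamma(u)\|_1^2 .
$$

By linear programming duality, this cost equals $\int a\,dm-\int b\,d\nu$ for some $a,b$ with $a(u)-b(v)\le c(u,v)$ on the supports. Set $f(v)=\max_{u\in\operatorname{supp}m}\{a(u)-c(u,v)\}$. Then $f$ is convex, $f\le b$ on the support of $\nu$, and $Rf\ge a$ on the support of $m$. ∎

The gap between $f$ and $Rf$ is larger where $f$ is steeper. This lets us approximate the steep parts coarsely.

**Lemma 10.** *Let $0<\delta<h$. There is a finite set $\mathcal N$ of bounded functions, with $\log|\mathcal N|\le C^k\Phi(\delta)$, such that every continuous convex $f$ with minimum $0$ has some $\tilde f\in\mathcal N$ with*

$$
Rf-\delta^2\le\tilde f\le f.
$$

*Proof.* Let $L_j=2^j\delta$, for $j$ from $0$ up to the first index with $L_j\ge2h$. Let $f_j$ be the supremum of the affine minorants of $f$ with slope norm at most $L_j$. Then $f_j/L_j\in\mathcal F$. Lemma 8 with $\theta=L_j/32$, followed by scaling and a downward shift, gives a function $\tilde f_j$ from a fixed list with

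$$
f_j-L_j^2/16\le\tilde f_j\le f_j.
$$

Put $\tilde f=\max_j\tilde f_j\le f$. By (4), the logarithm of the number of possible $\tilde f$ is at most $C^k\Phi(\delta)$.

Let $\phi$ be an affine minorant of $f$ with slope norm $\sigma\le2h$, and let $j$ be least with $\sigma\le L_j$. Either $j=0$ or $L_j<2\sigma$. In both cases $\tilde f\ge\phi-L_j^2/16\ge\phi-\sigma^2/4-\delta^2$. ∎

The next lemma is the main step. We draw an independent sequence from $m$ and charge $j$ for using its $j$-th point. The use of such a sequence is in the spirit of the Poisson functional representation (Li and El Gamal, 2018). Here a minimax argument chooses the weights.

**Lemma 11.** *Let $0<\delta<h$ and $A=2+2\log|\mathcal N|$. For every $m$ there is a probability measure $\nu=\sum_{j=1}^n\nu_j\,\mathbf 1_{u_j}$, with $\mathbf 1_u$ the unit mass at $u\in B$, such that*

$$
\mathsf d(m,\nu)\le2\delta\qquad\text{and}\qquad\sum_j j\,\nu_j\le3A.
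$$

*Proof.* Let $\Lambda=A/\delta^2$, and draw $u_1,u_2,\dots$ independently from $m$. For $\tilde f,\tilde g\in\mathcal N$, consider

$$
\psi=\Lambda(\tilde f-\tilde g)-\Lambda\int(\tilde f-\tilde g)\,dm+A.
$$

This function has mean $A$, so $\sum_{j\ge1}m(\psi>j)\ge A-1$. Hence

$$
\Pr[\psi(u_j)\le j\text{ for all }j]=\prod_{j\ge1}\big(1-m(\psi>j)\big)\le e^{1-A}.
$$

Since $|\mathcal N|^2e^{1-A}<1$, we can fix a finite sequence $u_1,\dots,u_n$ such that each of these functions $\psi$ has an index $j$ with $\psi(u_j)>j$.

For probability weights $(\nu_j)$ and continuous convex $f,g$, define

$$
\Psi(\nu;f,g)=\Lambda\Big(\int Rf\,dm-\int f\,d\nu+\int Rg\,d\nu-\int g\,dm\Big)+\sum_jj\,\nu_j .
$$

Fix $f$ and $g$. Adding constants to them does not change $\Psi$, so assume both have minimum $0$. Take $\tilde f,\tilde g$ from Lemma 10, and put all the weight on an index with $\psi(u_j)>j$. This gives

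$$
\Psi\le2\Lambda\delta^2+A-\psi(u_j)+j\le3A.
$$

The payoff $\Psi$ is affine in the weights, which range over a compact simplex, and it is concave in $(f,g)$. The minimax theorem (Fan, 1953) therefore gives a single $\nu$ with $\Psi(\nu;f,g)\le3A$ for all $f,g$. By Lemma 9,

$$
\Lambda\big(\mathsf T(m|\nu)^2+\mathsf T(\nu|m)^2\big)+\sum_jj\,\nu_j\le3A.
$$

Both claims follow. ∎

**Theorem 12.** *For every $m$ on $B$ and every $\delta>0$, some $\nu$ with at most $C^k\Phi(\delta)$ atoms has $\mathsf d(m,\nu)\le4\delta$.*

*Proof.* We recurse on $\delta$. If $\delta\ge h$, one atom suffices. Otherwise take $\nu$ from Lemma 11. By Markov's inequality, the indices above $48A$ carry mass at most $1/16$. Keep the other atoms, and replace the normalized tail by its recursive approximation at scale $2\delta$. By the triangle inequality and (6), the error is at most

$$
2\delta+\tfrac14\cdot8\delta=4\delta.
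$$

Each scale $2^j\delta<h$ contributes at most $C^k\Phi(2^j\delta)$ atoms, and the last scale contributes one. The bound on the total follows from (4). ∎

## Appendix C: Compression and the Rate

Throughout, $k=d-1$.

*Proof of Theorem 4.* Let $\bar Q=\frac1d\sum_iQ_i$ and $q_i=dQ_i/d\bar Q$, so that $\sum_iq_i=d$. Let $\beta\in(\epsilon/1604,\,\epsilon/802]$ be an integer power of two, and let $\delta=\sqrt\beta$.

**Step 1: pieces.** Let $b_i(x)$ be the least integer power of two that is at least $\max\{q_i(x),\beta\}$. Let $*(x)$ be the first index maximizing $q_i(x)$. Partition $\mathcal X$ according to $(*,b_1,\dots,b_d)$. There are finitely many pieces, and we ignore null sets.

On a piece $S$ we have $q_*\ge1$, so $b_*/2<q_*\le b_*$. For $i\ne*$, define

$$
t_i=\frac{b_*\,q_i}{q_*\sqrt{b_i}}\in[0,h_i],\qquad h_i=2\sqrt{b_i}.
$$

**Step 2: coding one piece.** Let $X\sim Q_*(\cdot|S)$. Round $t(X)$ to a point $U$ of a finite grid in the box, moving each coordinate by at most $\delta$. Apply Theorem 12 to the law $m$ of $U$, and form the Markov chain

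$$
X\to U\to V\to U'\to\hat X.
$$

Here $(V,U)$ attains $\mathsf T(\nu|m)$, and $(U',V)$ attains $\mathsf T(m|\nu)$. The output $\hat X$ is drawn from the law of $X$ conditioned on its rounded value being $U'$. Thus $\hat X$ has the same law as $X$.

Put $\hat t_i(x)=\mathbb E[t_i(X)\,|\,\hat X=x]$. By (5),

$$
\|t_i-\hat t_i\|_{L^2(Q_*(\cdot|S))}\le\delta+4\delta+4\delta+\delta=10\delta. \tag{7}
$$

The encoder $G$ outputs the code $(S,V)$. A preliminary decoder outputs $\hat X$.

**Step 3: the output law.** On $S$, the density of $Q_i$ with respect to $Q_*$ is $\sqrt{b_i}\,t_i/b_*$. The chain preserves $Q_*$ on $S$. So an input with law $Q_i$ produces an output whose $\bar Q$-density on $S$ is

$$
\hat q_i=q_*\sqrt{b_i}\;\hat t_i/b_*\quad(i\ne*),\qquad \hat q_*=q_*.
$$

For $i\neq *$, (7) and $q_*\le b_*$ give

$$
\int_S\frac{(q_i-\hat q_i)^2}{b_i}\,d\bar Q\le\frac1{b_*}\int_S(t_i-\hat t_i)^2\,dQ_*\le100\,\beta\,\bar Q(S). \tag{8}
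$$

For $i=*$, the left side is zero.

If $i\ne*$ and $b_i>\beta$, then $t_i\ge\sqrt{b_i}/2$ throughout $S$, so $\hat q_i\ge b_i/4$. Hence, for every $i$,

$$
y_i:=\hat q_i+\beta\ge\max\{b_i/4,\ \beta\}.
$$

Let $H$ output a sample of $\bar Q$ with probability $\beta/(1+\beta)$, and use the preliminary decoder otherwise. Then $H\circ G\circ Q_i$ has density $y_i/(1+\beta)$. Using $\log z\le z-1$ and (8),

$$
\begin{aligned}
D_{\rm KL}(Q_i\|H\circ G\circ Q_i)
&\le\int\Big(q_i\log\frac{q_i}{y_i}-q_i+y_i\Big)d\bar Q
\le\int\frac{(q_i-y_i)^2}{y_i}\,d\bar Q\\
&\le8\int\frac{(q_i-\hat q_i)^2}{b_i}\,d\bar Q+2\beta\le802\,\beta\le\epsilon .
\end{aligned}
$$

**Step 4: counting codes.** Since $h_i\ge\delta$, a piece uses at most $C^k\prod_{i\ne*}(b_i/\beta)^{1/4}$ codes. Every piece has $\sum_ib_i\le\sum_i(2q_i+\beta)\le3d$. Therefore

$$
\sum_S\prod_{i\ne*}b_i^{1/4}\le d\,e^{3d}\Big(\sum_{j\in\mathbb Z}2^{j/4}e^{-2^j}\Big)^k\le C^k .
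$$

So $M\le C^k\beta^{-k/4}\le(C/\epsilon)^{k/4}$. ∎

*Proof of Theorem 3, upper bound.* Apply Theorem 4 to the distributions in (1). On $\mathcal Z=[d]\times[M]$, set

$$
E(s,c|x)=E_0(s|x)\,G(c|x),\qquad D(\cdot|s,c)=H(\cdot|c),
$$

$$
F(\cdot|(s,c),a)=\sum_iF_0(i|s,a)\,(E\circ Q_i).
$$

By (1), $F\circ E=E\circ P$, so $\ell_{\rm c}\equiv0$. Also, $D\circ F\circ E$ is the mixture (1) with each $Q_i$ replaced by $H\circ G\circ Q_i$. Joint convexity gives $\ell_{\rm p}\le\epsilon$. The size is $dM\le2^kM$. ∎

**The cube MDP.** An observation is $(s,w)\in\{0,\dots,k\}\times[-1,1]^k$. Let $\mu_0$ be uniform on the cube, and let $\mu_i(dw)=(1+w_i)\,\mu_0(dw)$. Under every action, the next screen has law $\mu_s$. Independently, the next state is $0$ with probability $1/2$, and otherwise uniform on $[k]$. This MDP is $d$-predictable.

Let $W\sim\mu_0$ be the screen that follows state $0$, and let $Z'$ encode that observation. Suppose an estimate $\hat W$ produced from $Z'$ has $\mathbb E\|W-\hat W\|_2^2\le k\sigma^2$. The Gaussian bound on the differential entropy of $W-\hat W$ gives Shannon's inequality

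$$
\log|\mathcal Z|\ge I(W;Z')\ge k\log2-\frac k2\log(2\pi e\sigma^2)=\frac k2\log\frac2{\pi e\sigma^2}. \tag{9}
$$

*Proof of Theorem 3, lower bound.* Suppose $\bar\ell_{\rm p},\bar\ell_{\rm c}\le\epsilon$ on the cube MDP. Let $K$ be the kernel on the cube that attaches a fresh next state, encodes, decodes, and keeps the screen. Put $\tau_i=D_{\rm TV}(\mu_i,K\circ\mu_i)$. Averaging (2) gives

$$
\frac{\tau_0}2+\frac1{2k}\sum_{i=1}^k\tau_i\le\sqrt{2\epsilon}.
$$

Let $\hat W\sim K(\cdot|W)$. Since $\int w_i\,d(\mu_i-\mu_0)=\int w_i^2\,d\mu_0=1/3$,

$$
\mathbb E[W_i\hat W_i]=\int w_i\,d(K\circ\mu_i-K\circ\mu_0)\ge\tfrac13-2\tau_i-2\tau_0,\qquad \mathbb E\hat W_i^2\le\tfrac13+\tau_0 .
$$

Thus $\mathbb E(W_i-\hat W_i)^2\le5\tau_0+4\tau_i$, and (9) applies with $\sigma^2=10\sqrt{2\epsilon}$. It gives $|\mathcal Z|\ge(50\pi^2e^2\epsilon)^{-k/4}\ge(4000\,\epsilon)^{-k/4}$. ∎

## Appendix D: The Surrogates

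*Proof of Proposition 5.* Use the cube MDP, and let $P_i$ be the next-observation law from state $i$. Let $P_i(\cdot|z')$ be its posterior given the encoding $z'$. By the chain rule, at every observation with state $i$,

$$
\ell_{\rm V}\ge v_i:=\mathbb E_{z'\sim E\circ P_i}\,D_{\rm KL}\big(P_i(\cdot|z')\,\|\,D(\cdot|z')\big).
$$

Fix $i\ge1$. Draw $S$ uniformly from $\{0,i\}$, then $X'\sim P_S$ with screen $W$, and then $Z'\sim E(\cdot|X')$. Since $D$ does not depend on $S$, we have $I(S;X'|Z')\le(v_0+v_i)/2$.

The posterior probability of $S=i$ given $X'$ is $\eta(W_i)$, where $\eta(w)=(1+w)/(2+w)$. Let $\hat\eta_i(Z')=\mathbb E[\eta(W_i)|Z']$. By Pinsker's inequality,

$$
I(S;X'|Z')=\mathbb E\,\mathrm{kl}\big(\eta(W_i)\,\|\,\hat\eta_i(Z')\big)\ge\mathbb E\big[(\eta(W_i)-\hat\eta_i(Z'))^2\,\big|\,S=0\big].
$$

Since $\eta'\ge1/9$, the estimate $\hat W_i=\eta^{-1}(\hat\eta_i(Z'))$ has mean squared error at most $81(v_0+v_i)/2$ under $S=0$. The average of this over $i$ is at most $81\epsilon$. Now apply (9), noting that $81\pi e/2<346$. ∎

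*Proof of Proposition 6.* Use the screen MDP from the proof of Theorem 1(b), and suppose such a model exists. The chain rule gives

$$
\bar\ell_{\rm J}=\bar\ell_{\rm c}+I(X';Z'|X).
$$

In particular $\bar\ell_{\rm c}\le\epsilon_{\rm c}$, so (3) holds. Also $I(X;Z')\le I(X;X')=\log\kappa$. Hence

$$
np_0/2\le I(X';Z')=I(X;Z')+I(X';Z'|X)\le\log\kappa+\epsilon_{\rm c}.
$$

Here $p_0$ and $\kappa$ do not depend on $d$, while $n=\lfloor d/\kappa\rfloor$. This is a contradiction for large $d$. ∎
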